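# A Randomized Approach for Adaptive Control of Revolute Robot Manipulators with Asymptotically Linear Torque Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a serial revolute manipulator with unknown inertia and gravity parameters can follow the response of a prescribed stable linear system, of relative degree at least two, to an unmeasured reference torque. The torque may be any bounded signal that is exogenous or reacts to the robot with a positive delay. Using exact position and velocity measurement, random probing, and growing gains, we make the transmission error converge to zero almost surely with bounded control torque. No prior bounds or excitation of the desired trajectory are needed. Up to logarithmic factors, the error is $O(t^{-1/4})$ for scalar all-pole targets and $O(t^{-2/11})$ for general targets. If the inertia and gravity parameters are independent unknowns and some joint axis is not vertical, the first exponent is optimal, and so is the second over general targets for two or more joints. We also show that deterministic controllers cannot achieve this convergence in general, and that bounded gains require the inertia of the robot to equal that of the target.

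## 1 Introduction

Adaptive tracking for robot manipulators is well understood when no external torque acts [5, 12, 14]. In teleoperation and teaching, however, an external torque $\tau^*$ is a command, and the tracking error $\Delta q$ should respond to it as a prescribed linear system would. Wang [18] addressed this problem with differential-cascaded controllers. The main theorem there (Theorem 3) gives convergence of the tracking errors for $\tau^*=0$. For $\tau^*\ne0$ it describes the closed loop by $\alpha(d/dt)\Delta q=\lambda\tau^*+d^\ell s/dt^\ell$, where $\alpha$ is a Hurwitz polynomial and $s$ is a velocity error. This description holds in the sense of certainty equivalence, that is, with the parameter estimate set equal to the true parameter. Neither the remainder nor the parameter error is estimated for $\tau^*\neq0$.

The sequel [19] considers rejection of smooth disturbances. Attenuation or rejection of the external torque is also the aim of [7, 16]. Momentum observers recover the external torque when the model is known [6], and the recent adaptive impedance controller in [13] gives semi-global practical stability. To our knowledge, no earlier result gives convergence to a prescribed linear response under an arbitrary bounded unmeasured torque, or determines the best rate.

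The difficulty is that a parameter error acts exactly like a bounded external torque. Random inputs are known to separate parameters from arbitrary noise in linear regression [8, 9]; see also [10] for instrumental variables in robotics and [3] for diminishing excitation. We borrow these ideas. In our problem, though, the probing motion is itself a transmission error, and at some configurations it reveals gravity only at second order.

In this paper, we remove both the remainder and the certainty equivalence qualification for all serial revolute manipulators. Theorem 1 gives the exponent $2/11$ for matrix-valued targets. Theorem 2 gives the exponent $1/4$ for scalar targets, which include those of [18]. Theorem 3 supplies matching lower bounds. Unlike the controllers in [18], ours are randomized and have growing gains, and Theorem 4 shows that these two features cannot be avoided in general.

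## 2 Equations of Motion of Robot Manipulators

Consider a serial manipulator with $n$ revolute joints and known kinematics, in a uniform gravity field of known direction $\gamma$. Its dynamics are [15]
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau+\tau^* \tag{1}$$
where $q\in R^n$ is the joint position, $\tau$ is the control torque, $\tau^*$ is the reference torque, and $C$ is defined by the Christoffel symbols of $M$.

The position of each material point is a trigonometric polynomial of degree at most one in each $q_j$. Hence $M$ has degree at most two in each $q_j$. Also, $g$ is the gradient of a potential $\gamma^T\sum_iR_i(q)c_i$, where $R_i$ is the orientation of link $i$ and $c_i\in R^3$ is constant. Let $\mu$ be coordinates on the span of the possible inertia matrices, and let $\theta$ be coordinates on the space of these gradients. We treat $\mu$ and $\theta$ as independent unknowns and write $\vartheta=(\mu,\theta)$. If all axes are vertical, $\theta$ is absent and the steps concerning it are omitted.

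*Property 1 ([15]):* $M(q)$ is symmetric and uniformly positive definite, and $\dot M=C+C^T$.

*Property 2:* $M=M_\mu$ is linear in $\mu$, and $g=\Phi(q)\theta$. The left side of (1) equals $Y\vartheta$, where
$$Y=\dot Y_1+Y_0,\qquad Y_1(q,\dot q)\vartheta=M\dot q,\qquad Y_0(q,\dot q)\vartheta=g-C^T\dot q. \tag{2}$$

The next lemma replaces the usual excitation condition. Let $\mathcal Z=\{0,\pm\frac12,\pm1\}^n$.

*Lemma 1:* There is $c>0$ such that, for all $x\in R^n$, all $a\in(0,1]$, and all vectors $\mu,\theta$,
$$\max_{\zeta\in\mathcal Z}|M_\mu(x+a\zeta)|\ge ca^{4n}|\mu|, \tag{3}$$
$$\sum_j\big(|\partial_j\Phi(x)\theta|+|\partial_j^2\Phi(x)\theta|\big)\ge c|\theta|, \tag{4}$$
$$\max_{\zeta\in\mathcal Z}|[\Phi(x+a\zeta)-\Phi(x)]\theta|\ge ca^2|\theta|. \tag{5}$$

*Proof:* The trigonometric Lagrange basis of degree two on five nodes with spacing $a/2$ is $O(a^{-4})$. Interpolation in each variable gives (3), since $\sup_q|M_\mu(q)|$ is a norm of $\mu$.

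Let $g=\Phi\theta=\nabla U$, and let $\mathbf e_j$ be the coordinate vectors. Since $g$ has degree at most one in $q_j$,
$$g(x+u\mathbf e_j)-g(x)=\sin u\,\partial_jg(x)+(1-\cos u)\,\partial_j^2g(x).$$
Taking $u=\pm a$ shows that (4) implies (5). By periodicity and compactness, (4) follows if we show that $U$ is constant whenever $g$ is constant on every coordinate line through $x$.

Let $z_i$ be the unit axis of joint $i$ at $x$, and let $E_i(u)$ be the rotation about $z_i$ by the angle $u$. Suppose that $U$ is not constant, and let $j$ be the last coordinate on which it depends. Setting the later increments to zero, we obtain
$$U(x+u)=U_0(u_1,\dots,u_{j-1})+\gamma^TE_1(u_1)\cdots E_j(u_j)b$$
with $b$ not parallel to $z_j$. Thus $E_j(\cdot)b$ traces a nondegenerate circle in a plane normal to $z_j$.

On the $j$-th coordinate line, $g_j$ is constant with zero mean, so $U$ is constant there. This forces $\gamma\parallel z_j$. For $i<j$, constancy of $g_i$ on the same line means that $(\gamma\times z_i)^TE_j(\cdot)b$ is constant. Hence $\gamma\times z_i$ is parallel to $\gamma$, and so it is zero. Then $\gamma^TE_1\cdots E_j=\gamma^T$ and $U$ does not depend on $u_j$, a contradiction. ∎

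## 3 Adaptive Control

Let the desired position $q_d$ be bounded together with $\dot q_d$ and $\ddot q_d$, and put $\Delta q=q-q_d$. The target dynamics are
$$\dot\xi=A\xi+B\tau^*,\qquad \xi(0)=0,\qquad y=H\xi\in R^n \tag{6}$$
with $A$ Hurwitz and $HB=0$. We write $G(p)$ for the transfer matrix and $G[f]$ for the zero-state response to $f$. The target is called *scalar* if $G(p)=\lambda I/\alpha(p)$, where $\lambda\ne0$ and $\alpha$ is a monic Hurwitz polynomial of degree $m\ge2$.

We assume that $\tau^*$ is measurable and bounded by an unknown constant. It may be a fixed function of time, or $\tau^*(t)$ may depend on the closed-loop history up to time $t-t_D$ for an unknown constant $t_D>0$. The ideal motion $q^*=q_d+y$ is then bounded together with its first two derivatives. The objective is that, almost surely (a.s.),
$$\tau\ \text{is bounded},\qquad \Delta q-y\to0,\qquad \Delta\dot q-\dot y\to0. \tag{7}$$

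Below, $c$ is a positive constant that may change from line to line, and $\asymp$ means equality up to bounded factors. Constants may depend on the plant, the target, the initial state, $t_D$, and the signal bounds. They depend on the random draws only in statements made a.s. All draws are independent of the past and of each other. We use the Azuma–Hoeffding inequality: real martingale differences with $|D_j|\le b$ satisfy
$$P\big(|D_1+\dots+D_L|\ge x\big)\le2\exp\big(-x^2/(2Lb^2)\big). \tag{8}$$

### 3.1 Reference Dynamics and Control Torque

Let $t_1=0$, $t_{k+1}=t_k+h_k$, and $I_k=[t_k,t_{k+1})$, where
$$\text{(a)}\quad h_k=[(1+\ln k)/k]^{1/12}\qquad\text{or}\qquad\text{(b)}\quad h_k=k^{-1/9}. \tag{9}$$
In both cases $h_k$ decreases, $k^{-1/9}\le h_k\le1$, and $t_{k+1}\asymp kh_k$. Define filters with zero initial values by
$$\dot W=AW+BY,\qquad \dot\chi=A\chi+B\tau. \tag{10}$$
As in [12], no acceleration is needed, because $\frac d{dt}(W-BY_1)=AW+BY_0$. For any $\vartheta'$,
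$$\xi_{\vartheta'}:=W\vartheta'-\chi=\xi+W(\vartheta'-\vartheta). \tag{11}$$

The design involves a working estimate $\bar\vartheta_k$ and an auxiliary motion $d$, both specified later. We require that $\bar\vartheta_k$ and $d|_{I_k}$ be fixed before the two draws of step $k$ described below. We also require $d$ to be $C^1$, with $d,\dot d,\ddot d$ bounded by a constant.

Let $\Pi_k$ be the projection onto the ball of radius $k$ about the origin. At $t_k$, compute
$$\hat q_k=\Pi_k(q_d+H\xi_{\bar\vartheta_k}),\qquad \hat q_k'=\Pi_k(\dot q_d+HA\xi_{\bar\vartheta_k}),\qquad x_k=\hat q_k+h_k\hat q_k'+d(t_{k+1}), \tag{12}$$
and draw $\zeta_k$ uniformly from $\mathcal Z$. The reference $r$ is the $C^1$ curve such that $r(0)=q(0)$, $\dot r(0)=\dot q(0)$, $r-d$ is cubic on each $I_k$, and
$$r(t_{k+1})=r_k:=x_k+h_k^2\zeta_k,\qquad \dot r(t_{k+1})=\hat q_k'+\dot d(t_{k+1}). \tag{13}$$

Let $\nu=2n+13$, and let $J_k$ be the final part of $I_k$ of length $k^{-\nu}$. Divide $J_k$ into $k^{2\nu}$ equal pieces. On each piece, the probing torque $u$ is a constant drawn uniformly from $\{\pm1\}^n$. Elsewhere $u=0$. With $\tanh$ acting componentwise, define on $I_k$
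$$e=q-r,\qquad z=\dot r-\tanh e,\qquad s=\dot q-z,\qquad \tau=-k^{n+4}s+u. \tag{14}$$
The closed-loop dynamics are
$$\begin{cases}\dot e=-\tanh e+s\\ M\dot s+Cs=-k^{n+4}s+u+\tau^*-M\dot z-Cz-g.\end{cases} \tag{15}$$

*Lemma 2:* For every outcome of the draws, the solution exists on $[0,\infty)$. Put $b_k=1+\sup_{I_k}(|\ddot r|+|\dot r|^2)$ and $\pi_k=|W(t_k)(\bar\vartheta_k-\vartheta)|$. For large $k$, on $I_k$,
$$|e|+|s|=O(k^{-n-1}),\qquad |\dot q|^2+|\ddot q|+|\dot s|+|\tau|=O(b_{k-1}+b_k)=O(k^3), \tag{16}$$
$$|W(\vartheta'-\vartheta)|=O(k^3|\mu'-\mu|+|\theta'-\theta|), \tag{17}$$
$$|r-d-q^*|+h_k|\dot r-\dot d-\dot q^*|+h_k^2|\ddot r|=O(h_k^2+\pi_{k-1}+\pi_k). \tag{18}$$

*Proof:* The end values and slopes of the cubic are $O(k)$, so $b_k=O(k^3)$. We have $|z|\le|\dot r|+\sqrt n$ and $|\dot z|\le|\ddot r|+|s|+\sqrt n$. By Property 1, $V=(s^TMs)^{1/2}$ therefore satisfies
$$\dot V\le-ck^{n+4}V+O(b_k(1+V)).$$
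This excludes finite escape. For large $k$ it gives
$$V(t)\le \exp\big(-ck^{n+4}(t-t_k)\big)V(t_k)+O(b_kk^{-n-4}).$$
At $t_{k+1}$ the exponential is $o(k^{-n-4})$. Hence $V(t_k)$ is bounded, then $V(t_{k+1})=O(b_kk^{-n-4})$, and finally $k^{n+4}|s|=O(b_{k-1}+b_k)$ on $I_k$.

Since $s\to0$, each component of $e$ stays in $[-1,1]$ after a deterministic time, and there $\frac d{dt}|e_j|\le-|e_j|/2+|s_j|$. The step indices at times $t/2$ and $t$ are comparable, so integration over $[t/2,t]$ gives $e=O(k^{-n-1})$. The rest of (16) follows from (1) and (14).

The $\mu$-columns of $Y_0$ and $Y_1$ are $O(k^3)$, and their $\theta$-columns are bounded. Since $A$ is Hurwitz, (17) follows.

For large $k$ the balls in (12) contain $q^*$ and $\dot q^*$, so the projections do not increase the errors. Subtract from $r-d$ the tangent line to $q^*$ at $t_k$. The result is a cubic whose end values, and end slopes multiplied by $h_k$, are $O(h_k^2+\pi_{k-1}+\pi_k)$. This gives (18). ∎

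### 3.2 Parameter Adaptation

Let $\langle\cdot\rangle_k$ denote the average over $J_k$, and write $q_{[k]}=q(t_{k+1})$. The matrix $S_k=\langle\ddot q\,u^T\rangle_k$ is a finite combination of velocity increments, and $\langle Y\rangle_k$ is available from (2). Starting from $\hat\vartheta_1=0$, let $\hat\mu_{k+1}$ be the least-norm minimizer over $\mu'$ of
$$\sum_{k/2<j\le k}|M_{\mu'}(q_{[j]})S_j-I|_F^2, \tag{19}$$
where $|\cdot|_F$ is the Frobenius norm.

With $E_\zeta$ denoting the mean over $\mathcal Z$, put
$$\Psi_k(\zeta)=\Phi(x_k+h_k^2\zeta)-E_\zeta\Phi(x_k+h_k^2\zeta),\qquad K_k(\zeta)=(E_\zeta\Psi_k^T\Psi_k)^{-1}\Psi_k(\zeta)^T.$$
By (5), $E_\zeta\Psi_k^T\Psi_k\ge ch_k^8I$, so $K_k$ is well defined. The gravity estimate is
$$\hat\theta_{k+1}=\frac1k\sum_{j\le k}K_j(\zeta_j)\rho_j,\qquad \rho_j=\langle\tau\rangle_j-\langle Y\rangle_j\begin{bmatrix}\hat\mu_{j+1}\\0\end{bmatrix}. \tag{20}$$

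*Lemma 3:* For any choice of $\bar\vartheta_k$ and $d$ as in Sec. 3.1, a.s.,
$$\hat\mu_k-\mu=O(k^{-11/2}),\qquad \hat\theta_k-\theta=O\big(h_k^{-4}\sqrt{\ln k/k}\big). \tag{21}$$

*Proof:* Once $h_k<t_D$, the torque $\tau^*$ on $I_k$ is determined before the draws of step $k$. The finitely many earlier steps do not affect (21).

By (16), $f=-k^{n+4}s-C\dot q-g$ satisfies $f=O(k^3)$ and $\dot f=O(k^{n+7})$ on $I_k$. Let $f_k$ be its final value. On $J_k$,
$$\ddot q=M^{-1}(q_{[k]})(u+\tau^*+f_k)+O(k^{-n-6}).$$
By (8) and the Borel–Cantelli lemma, $\langle uu^T\rangle_k-I$, $\langle\tau^*u^T\rangle_k$, and $\langle u\rangle_k$ are a.s. $O(k^{1-\nu})$. Hence
$$S_k=M^{-1}(q_{[k]})+O(k^{-n-6}).$$
Comparing the minimizer of (19) with the true $\mu$ now yields
$$\max_{k/2<j\le k}|M_{\hat\mu_{k+1}-\mu}(q_{[j]})|=O(k^{-n-11/2}).$$

Fix a unit vector $\mu'$. By (3), at each step $j\in(k/2,k]$ the inequality $|M_{\mu'}(r_j)|\ge ck^{-n}$ has conditional probability at least $5^{-n}$. It fails at all these steps with probability at most $(1-5^{-n})^{k/2}$. Take a union bound over a $k^{-n-1}$-net of the unit sphere, which has polynomial size, and use $q_{[j]}-r_j=O(k^{-n-1})$. We find that a.s., for large $k$,
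$$\max_{k/2<j\le k}|M_{\mu'}(q_{[j]})|\ge ck^{-n}|\mu'|\quad\text{for all }\mu'.$$
This proves the first estimate.

Averaging (1) over $J_k$ now gives $\rho_k=\Phi(r_k)\theta-\langle\tau^*\rangle_k+O(k^{-2})$ a.s. By construction,
$$E_\zeta K_k=0,\qquad E_\zeta[K_k(\zeta)\Phi(x_k+h_k^2\zeta)]=I,\qquad E_\zeta K_kK_k^T=(E_\zeta\Psi_k^T\Psi_k)^{-1}.$$
Since $\mathcal Z$ is finite, the last identity implies $K_k=O(h_k^{-4})$. Thus the vectors $K_j(\zeta_j)[\Phi(r_j)\theta-\langle\tau^*\rangle_j]-\theta$ are martingale differences of size $O(h_k^{-4})$ for $j\le k$. By (8), their sum is a.s. $O(h_k^{-4}\sqrt{k\ln k})$. The remaining terms are $O(h_j^{-4}j^{-2})$, which is summable. ∎

### 3.3 Adaptive Control with General Target Dynamics

Choose the schedule (9a), $\bar\vartheta_k=\hat\vartheta_k$, and $d=0$.

*Theorem 1:* For every manipulator of Sec. 2, every target (6), every initial state, and all $q_d$ and $\tau^*$ as above, the controller given by (10)–(14), (19), and (20) ensures a.s. that $\tau$ is bounded, $\hat\vartheta_k\to\vartheta$, and
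$$\Delta q-y=O\big((\ln t/t)^{2/11}\big),\qquad \Delta\dot q-\dot y=O\big((\ln t/t)^{1/11}\big).$$

*Proof:* For (9a), Lemma 3 gives $\hat\theta_k-\theta=O(h_k^2)$, so $\pi_k=O(h_k^2)$ by (17). By (18), $b_k$ is bounded, and hence $\tau$ is bounded by (16). The same two estimates give $q-q^*=O(h_k^2)$ and $\dot q-\dot q^*=O(h_k)$ on $I_k$. Finally, $h_k^{11}\asymp\ln t_k/t_k$. ∎

### 3.4 Adaptive Control with Scalar Target Dynamics

For a scalar target, a torque that masks the probing also moves the robot. To exploit this, we reject a candidate value of $\theta$ when the ideal motion reconstructed from it depends on the probing. This is the test-inversion principle of Anderson and Rubin [1]. Our test functions are built from pseudo-orbits, in the spirit of Conley's Lyapunov functions [4].

Choose the schedule (9b), so that $h_k^2\asymp t_{k+1}^{-1/4}$. The controller runs in stages $i=1,2,\dots$, with the constants
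$$\varepsilon=2^{-i},\quad w=i^{-4},\quad a=\min\{w^2,\,i^{7m+3n+4}\varepsilon\},\quad \eta=ia\varepsilon^2,\quad N=\lceil i^{5m+2}/(a\varepsilon)\rceil. \tag{22}$$
Let $\mathcal N$ be an $i^{-3}$-net of the unit sphere of $R^n$ with $O(i^{3n})$ points. Fix a $C^2$ function $\psi_0$ on $[0,\infty)$ that equals $t^2$ on $[0,1]$ and vanishes on $[2,\infty)$, and put $\psi(t)=\psi_0(t/w)$.

Stage $i$ receives a proposal $\theta^{(i)}$, with $\theta^{(1)}=0$, and proceeds as follows.

1. *Check.* If $|\theta^{(i)}-\hat\theta_k|>\varepsilon+k^{-1/20}$ at the current step $k$, perform a *reset*: run with $d=0$ and $\bar\vartheta_k=\hat\vartheta_k$ until $k^{-1/20}\le\varepsilon$, and replace $\theta^{(i)}$ by $\hat\theta_k$. In either case, call the current step $k_i$ and freeze the working estimate at $(\bar\mu,\bar\theta)=(\hat\mu_{k_i},\theta^{(i)})$.
2. *Trials.* Perform $1+i^416^i$ consecutive trials. A trial starts at a sampling instant, taken as its time origin. It draws $v\in\mathcal N$ and $\iota\in\{0,1,2\}$ uniformly, applies $d=\iota a\psi v$, and ends at the first sampling instant at or after $2w$.
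3. *Selection.* Let $\Theta$ be an $\varepsilon^6$-net, with $e^{O(i)}$ points, inside the closed ball of radius $\varepsilon$ about $\bar\theta$. Accept $\theta'\in\Theta$ if, for every $\delta\in\Theta-\Theta$ with $|\delta|\ge\varepsilon/4$, the score defined below averages at most $1/(6|\mathcal N|)$ over all trials but the first. Let $\theta^{(i+1)}$ be the first accepted point, or $\bar\theta$ if there is none.

To define the score of $(\theta',\delta)$ in a trial, let $q^\circ$ be the position at the start of the trial. Let $U$ satisfy $\nabla U=\lambda\Phi\delta/\varepsilon$, and let $G_0=1/\alpha(p)$. On $C([0,w],R^n)$ with the supremum norm, define
$$T_lx=x+a\varepsilon\,G_0\big[\psi\,D^2U\big(x+(l+\tfrac12)a\psi v\big)v\big],\qquad l=0,1. \tag{23}$$
An *$l$-chain of length $L$* is a sequence of functions $x^{(0)},\dots,x^{(L)}$ such that
$$\|x^{(j)}-q^\circ\|<i^{-3},\qquad \|x^{(j+1)}-T_lx^{(j)}\|<\eta.$$
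Let $f_l(x,\sigma)$ be the largest $L\le N$ for which some $l$-chain of length $L$ has $\|x^{(0)}-x\|<\sigma$, or zero if there is none. It is lower semicontinuous, hence measurable. Put
$$F_l(x)=\frac2\eta\int_0^{\eta/2}f_l(x,\sigma)\,d\sigma.$$
Then $0\le F_l\le N$. Since $f_l(x,\sigma)\le f_l(\tilde x,\sigma+\|x-\tilde x\|)$, the function $F_l$ is Lipschitz with constant $2N/\eta$.

The ideal motion reconstructed from $\theta'$ is $X=q_d+H\xi_{(\bar\mu,\theta')}$ on $[0,w]$. The score is $F_0(X)$ if $\iota=0$, $F_1(X)-F_0(X)$ if $\iota=1$, and $-F_1(X)$ if $\iota=2$.

*Theorem 2:* For every manipulator of Sec. 2, every scalar target, every initial state, and all $q_d$ and $\tau^*$ as above, this controller ensures a.s. that $\tau$ is bounded and
$$\Delta q-y=O\big(t^{-1/4}(\ln t)^{7m+3n+4}\big),\qquad \Delta\dot q-\dot y=O(t^{-1/8}).$$

The proof rests on the fact that iteration amplifies the small difference between $T_0$ and $T_1$.

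*Lemma 4:* For all large $i$, all $q^\circ$, and all $\delta$ with $\varepsilon/4\le|\delta|\le2\varepsilon$, some $v\in\mathcal N$ has the following property: no $0$-chain and $1$-chain, both of length $N$, start within distance $\eta$ of each other.

*Proof:* By (4), $|D^2U(q^\circ)|\ge c$ or $|D^3U(q^\circ)|\ge c$, with the norms of multilinear forms. The derivatives of $U$ of orders one to four are uniformly bounded. On $[0,w]$, the impulse response of $G_0$ is $(1+O(w))t^{m-1}/(m-1)!$. Also, $Na\varepsilon w^m\asymp i^{m+2}$.

If $|D^2U(q^\circ)|\ge c$, take $v$ within $i^{-3}$ of a dominant unit eigenvector. Every step of a $0$-chain moves $v^Tx^{(j)}(w)$ in the same direction by at least $ca\varepsilon w^m-\eta$, and $\eta=o(a\varepsilon w^m)$. After $N$ steps the displacement exceeds $2i^{-3}$, which is impossible.

Now let $\Lambda=|D^3U(q^\circ)|\ge c$. By Banach's theorem [2], a symmetric trilinear form on a Euclidean space attains its norm at a triple $(v^\circ,v^\circ,v^\circ)$ with $|v^\circ|=1$. The symmetric matrix $\Omega=D^3U(q^\circ)[v^\circ,\cdot,\cdot]$ thus satisfies $|\Omega|=\Lambda$ and $\Omega v^\circ=\Lambda v^\circ$. Take $v$ within $i^{-3}$ of $v^\circ$.

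Suppose that a $0$-chain $x^{(j)}$ and a $1$-chain $\tilde x^{(j)}$ violate the claim. Put $Z_j=\tilde x^{(j)}-x^{(j)}+a\psi v$. The mean value formula gives
$$Z_0=a\psi v+O(\eta),\qquad Z_{j+1}=Z_j+a\varepsilon G_0[\psi\Omega_jZ_j]+O(\eta), \tag{24}$$
where $\Omega_j(t)=\Omega+O(i^{-3})$. Define
$$(\mathcal Vf)(t)=\int_0^t\frac{(t-t')^{m-1}}{(m-1)!}\psi(t')f(t')\,dt',\qquad p_l=\binom Nl(a\varepsilon\Lambda)^l(\mathcal V^l1)(w).$$
The function $\mathcal V^l1$ is a multiple of $t^{l(m+2)}$, and direct integration yields
$$\frac{(\mathcal V^{l+1}1)(w)}{(\mathcal V^l1)(w)}=\frac{w^m}{\prod_{j=3}^{m+2}[l(m+2)+j]}\asymp\frac{w^m}{(l+1)^m}. \tag{25}$$
Since $\psi\ge w^{-m}\mathcal V1$ on $[0,w]$, it follows that $(\mathcal V^l\psi)(w)\ge c(l+1)^{-m}(\mathcal V^l1)(w)$.

Expand the recursion (24). There are $\binom Nl$ terms of order $l$ acting on $a\psi v$, and at most that many acting on each of the $N+1$ errors. Each term is an iterated integral with the nonnegative kernel of $(a\varepsilon\mathcal V)^l$, multiplied by a product $Q$ of $l$ matrices of the form $\Omega+O(i^{-3})$. For all $l$ we have $|Q|\le(2\Lambda)^l$. For $l\le2i^2$ we have $|Q-\Omega^l|=O(\Lambda^l/i)$, so that $|Q|\le2\Lambda^l$ and $v^{\circ T}Qv\ge\Lambda^l/2$. With $\Sigma=\sum_{l\le2i^2}p_l$, we obtain
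$$v^{\circ T}Z_N(w)\ge\big[cai^{-2m}-O(N\eta)\big]\Sigma-O(a+N\eta)\sum_{l>2i^2}2^lp_l.$$

Here $N\eta=O(i^{5m+3}\varepsilon)=o(ai^{-2m})$. By (25), $p_{l+1}/p_l\ge ci$ for $l<i$, and $p_{l+1}\le p_l/16$ for $l\ge i^2$. Therefore $\Sigma\ge(ci)^i$, and the last sum is at most $4^{-i^2}\Sigma$. Thus $|Z_N(w)|\ge c2^{-i}(ci)^i\to\infty$, which contradicts $\|Z_N\|\le2i^{-3}+a$. ∎

*Proof of Theorem 2:* Stage $i-1$ lasts at least $2\cdot16^{i-1}$. Hence, for large $i$, the trials of stage $i$ last $O(16^i)$ in total, and during them
$$k\asymp k_i,\qquad h_k^2=O(\varepsilon),\qquad k^{-2}=O(\varepsilon^9).$$
Call stage $i$ *good* if $|\bar\theta-\theta|\le\varepsilon$ and $|\bar\mu-\mu|\le k_i^{-5}$. We first show that a good stage halves the error with high probability.

Consider a trial other than the first in a good stage, with $i$ so large that $w<t_D$. Fix the past, which determines $\tau^*$ and $q^*$ on $[0,w]$. Fix also all draws of the trial except $\iota$. Let $q^\iota$ and $X^\iota$ denote the three possible motions and reconstructions. By Lemma 2, $\pi_k=O(\varepsilon)$ and
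$$q^\iota=q^*+\iota a\psi v+O(\varepsilon).$$
The $\theta$-columns of $W$ therefore differ by $O(a)$ between the three runs. By (11) and (17), the values of $\hat q_k$ and $\hat q_k'$ differ by $O(a\varepsilon+\varepsilon^9)$. The cubics depend linearly on these values with bounded coefficients, and $e=O(\varepsilon^9)$. Thus
$$q^{l+1}-q^l=a\psi v+O(a\varepsilon),\qquad l=0,1. \tag{26}$$
For $\theta'\in\Theta$, (11) and (17) also give $X^\iota=q^*+O(\varepsilon)$ and
$$X^{l+1}-X^l=\lambda G_0\big[\big(\Phi(q^{l+1})-\Phi(q^l)\big)(\theta'-\theta)\big]+O(\varepsilon^9). \tag{27}$$
The mean of the score over $\iota$ is
$$\tfrac13\big\{[F_0(X^0)-F_0(X^1)]+[F_1(X^1)-F_1(X^2)]\big\}. \tag{28}$$

Let $\theta^\circ\in\Theta$ satisfy $|\theta^\circ-\theta|\le\varepsilon^6$. For $\theta'=\theta^\circ$ and any $\delta$, the Lipschitz bound and (27) show that (28) is $O(\varepsilon^6N/\eta)=O(\varepsilon)$.

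Now let $|\theta'-\theta^\circ|\ge\varepsilon/4$ and take $\delta=\theta'-\theta^\circ$. By (26), (27), and the midpoint rule,
$$\|X^{l+1}-T_lX^l\|=O(a\varepsilon^2+a^3\varepsilon+\varepsilon^6)<\eta/2.$$
Moreover, $\|X^\iota-q^\circ\|=O(w)<i^{-3}$. Thus any $l$-chain starting within $\eta/2$ of $X^{l+1}$ can be prefixed by $X^l$. For $0<\sigma\le\eta/2$ this gives
$$f_l(X^l,\sigma)\ge\min\{N,\,1+f_l(X^{l+1},\sigma)\}.$$
The two integers $f_l(X^l,\sigma)-f_l(X^{l+1},\sigma)$ are therefore nonnegative. If both vanish, then $f_0(X^1,\sigma)=f_1(X^1,\sigma)=N$, which Lemma 4 excludes for at least one $v$. Hence the conditional mean of the score, given the past, is at least $1/(3|\mathcal N|)$.

The scores are bounded by $N$, and $N|\mathcal N|=O(\varepsilon^{-2})$. By (8), an average score differs from the average of its conditional means by more than $1/(12|\mathcal N|)$ with probability at most $2\exp(-ci^4)$. There are $e^{O(i)}$ pairs $(\theta',\delta)$. Outside an event whose probability is summable in $i$, a good stage therefore accepts $\theta^\circ$ and rejects all points at distance at least $\varepsilon/4$ from it. In that case $|\theta^{(i+1)}-\theta|\le\varepsilon/2$.

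By Lemma 3, a.s. $|\hat\theta_k-\theta|\le k^{-1/20}$ and $|\hat\mu_k-\mu|\le k^{-5}$ for large $k$. With the Borel–Cantelli lemma, we conclude that from some stage on, a reset produces a good stage, and a good stage is followed by a good stage without a reset. So there are a.s. only finitely many resets.

After the last reset every check is passed, which gives $\theta^{(i)}\to\theta$. Since then also $|\theta^{(i+1)}-\theta^{(i)}|\le2^{-i}$, we have $|\theta^{(i)}-\theta|\le2^{1-i}$. Furthermore, $t\asymp16^i$ in stage $i$. Hence $\varepsilon\asymp h_k^2$ and $\pi_k=O(h_k^2)$. Lemma 2 shows that $\tau$ is bounded, $q-q^*=O(a+h_k^2)$, and $\dot q-\dot q^*=O(a/w+h_k)$. ∎

*Remark 1:* With $\tau^*=0$, both theorems give asymptotic tracking a.s. As in [14, 18], the estimated inertia is never inverted. The designs do use velocity increments over shrinking intervals, and we claim no robustness to measurement noise. The selection rule in Sec. 3.4 serves to establish the attainable exponent and is not meant for efficient computation.

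## 4 Limits of the Transmission Performance

In this section, a controller is any causal rule that computes $\tau$ from the measured motion, $q_d$, and a random seed. We assume only that the closed loop has a unique solution on each finite interval, depending measurably on the seed and $\tau^*$. Reference torques that do not react to the robot suffice for all the results.

### 4.1 Optimality of the Exponents

Suppose that some joint axis is not vertical, and let $j$ be the first such joint. Rotations about the earlier axes fix $\gamma$, so $\mathbf e_j\cos q_j$ belongs to the space of gravity torques. Consider the plants with a common inertia matrix and
$$g(q)=g_0(q)+\phi\,\mathbf e_j\cos q_j,\qquad \phi\in\mathcal A, \tag{29}$$
where $\mathcal A$ is a bounded interval of positive length. The controller may know everything about the plant except $\phi$. Let $q_d=0$ and $q(0)=\dot q(0)=0$. With $G_1=\lambda/\alpha(p)$, consider two cases:

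- (i) $G=G_1I$, with $\beta_0=1/4$;
- (ii) $G=G_1\mathbf e_l\mathbf e_j^T$ for some $l\ne j$, with $\beta_0=2/11$.

In case (ii), joint $j$ is held stiff and the torque applied to it commands joint $l$.

*Theorem 3:* Let $\beta>\beta_0$. In either case, no controller ensures, for every $\phi\in\mathcal A$ and every bounded $\tau^*$, that a.s. $\tau$ and $\dot q$ are bounded and $\Delta q-y=O(t^{-\beta})$.

*Proof:* We use a two-point argument [17] with a random torque. Suppose that such a controller exists. Choose $b>\beta_0$ and $\eta>0$ with $b+\eta<\beta$ and $2\eta<b/\beta_0-1$. Put $\omega=(1+t)^{b/2}$. Put $\sigma=(1+t)^{-b-\eta}$ in case (i) and $\sigma=(1+t)^{-b/4-\eta}$ in case (ii).

Let the Brownian motion $\mathcal B$, the standard normal variables $\Gamma_i$, and the seed be independent. Take $\tau^*=(X+X_0)\mathbf e_j$, where
$$dX=-\omega X\,dt+\omega\sigma\,d\mathcal B,\quad X(0)=0,\qquad X_0=\sum_{i\ge0}2^{-i(b+\eta)}\Gamma_i1_{[0,2^i]}.$$
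Since $\Gamma_i=O(i+1)$ a.s., both $X_0$ and $G_1[X_0]$ are a.s. $O(t^{-b})$.

The process $X(t)$ is the integral of $\sigma(t')d\mathcal B(t')$ against the kernel $\omega(t')\exp(-\int_{t'}^t\omega)$. Since $\omega\ge1$ is increasing, the corresponding kernel of $G_1[X]$ is $O(e^{-c(t-t')})$. The two variances are thus $O(\omega\sigma^2)=O(t^{-2\eta})$ and $O(\sigma^2)$. Increments over a time $h\le1$ have variance at most $h$ times a polynomial in $t$. Gaussian tail bounds on a polynomially fine grid, Kolmogorov's continuity estimate [11], and the Borel–Cantelli lemma show that a.s. $X$ is bounded and, in case (i), $G_1[X]=O(t^{-b})$.

By Fubini's theorem, the assumed guarantee holds a.s. for this torque. In both cases $y_j=O(t^{-b})$, so $q_j=O(t^{-b})$. By (1), $\ddot q$ is bounded, and Taylor's formula with step $t^{-b/2}$ gives $\dot q_j=O(t^{-b/2})$. Let $\mathcal E_{L,T}$ be the event that, on $[0,T]$,
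$$|\Delta q-y|<L(1+t)^{-\beta},\qquad |q_j|<L(1+t)^{-b},\qquad |\dot q_j|<L(1+t)^{-b/2}. \tag{30}$$
The sets $\mathcal A_L=\{\phi:P_\phi(\mathcal E_{L,\infty})\ge0.9\}$, $L=1,2,\dots$, cover $\mathcal A$. Fix one with positive outer measure.

Let $T=2^i$ be large, and put $\delta_0=4LT^{-\beta}/|G_1(0)|$. A maximal $\delta_0$-separated subset of $\mathcal A_L$ has at least $c/\delta_0$ points. Hence $\mathcal A_L$ contains points $\phi$ and $\phi+\delta$ with $\delta_0\le\delta=O(T^{-\beta})$.

Run the plant $\phi$. Let $T'$ be the first time at which one of the last two bounds in (30) fails, capped at $T$. Put
$$f=\delta(\cos q_j-1),\qquad \kappa=1_{t<T'}\,\frac{\dot f+\omega f}{\omega\sigma},\qquad \kappa_0=\delta T^{b+\eta}.$$
Then $\kappa_0\to0$ as $T\to\infty$, and $\kappa=O(\delta(1+t)^{-2b}/\sigma)$. In both cases we obtain the deterministic bound
$$\int_0^T\kappa^2dt=O(T^{-2(\beta-b)})\int_0^\infty(1+t)^{-b/\beta_0+2\eta}dt\to0.$$

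Define $\tau^{*\prime}$ by replacing $\mathcal B$ with $\mathcal B+\int\kappa\,dt$ and the single variable $\Gamma_i$ with $\Gamma_i+\kappa_0$. Define a probability $P'$ by
$$\frac{dP'}{dP}=\exp\Big(-\kappa_0\Gamma_i-\frac{\kappa_0^2}2-\int_0^T\kappa\,d\mathcal B-\frac12\int_0^T\kappa^2dt\Big).$$
By Girsanov's theorem [11], the seed and $\tau^{*\prime}$ have under $P'$ the joint law that the seed and $\tau^*$ have under $P$. The second moment of the density is at most $\exp(\kappa_0^2+\sup\int\kappa^2dt)$, which tends to one. So $P'-P\to0$ in total variation.

Let $\mathcal E'$ be the event (30) for the plant $\phi+\delta$ driven by $\tau^{*\prime}$ with the same seed. Since $P'(\mathcal E')\ge0.9$, the events $\mathcal E_{L,T}$ and $\mathcal E'$ intersect for large $T$. On their intersection $T'=T$, and on $[0,T]$
$$\tau^{*\prime}-\tau^*=(f+\delta)\mathbf e_j=\delta\,\mathbf e_j\cos q_j.$$
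By (29) and uniqueness, the two plants have the same motion there. Their ideal responses at $T$ must then differ by less than $2LT^{-\beta}$. But the difference has norm
$$\delta\,|G_1[\cos q_j](T)|=\delta\,(|G_1(0)|+o(1))\ge3LT^{-\beta},$$
a contradiction. ∎

*Remark 2:* Theorem 3 varies gravity while the inertia is held fixed. For $j=1$, this amounts to moving the center of mass of the first link while keeping its moment of inertia about the joint axis. Prior relations between $\mu$ and $\theta$ that exclude (29) may permit faster rates.

### 4.2 Necessity of Randomization and Growing Gains

We say that a controller has *bounded gain* if, for every seed and every $R>0$, there is $L$ with the following property. Whenever two motions agree on $[0,t_0]$ and satisfy $|q|+|\dot q|\le R$ on $[0,t_0+1]$, their torques satisfy
$$|\tau(t)-\tilde\tau(t)|\le L\max_{[t_0,t]}\big(|q-\tilde q|+|\dot q-\dot{\tilde q}|\big),\qquad t\in[t_0,t_0+1].$$

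*Theorem 4:* (a) Let the target be scalar, and let $\vartheta\ne\vartheta'$ define two plants. There is a periodic $q_d$ for which no deterministic controller achieves (7) for both plants and all bounded $\tau^*$.

(b) If a controller with bounded gain achieves (7) a.s. for one plant, a constant $q_d=q^\circ$, and all bounded $\tau^*$, then $M(q^\circ)HAB=I$.

*Proof:* (a) Choose a smooth periodic $q_d$ such that $f_d=Y(q_d,\dot q_d,\ddot q_d)(\vartheta'-\vartheta)$ is not identically zero. Suppose that (7) holds for both plants, and run the plant $\vartheta$ with $\tau^*=0$. Then $\Delta q\to0$, $\Delta\dot q\to0$, and $f=Y(q,\dot q,\ddot q)(\vartheta'-\vartheta)$ is a fixed bounded function of time.

The plant $\vartheta'$ driven by $\tau^*=f$ has the same motion, so $G[f]\to0$. By (2) and an integration by parts, $G[f-f_d]\to0$. However, $G[f_d]$ approaches a nonzero periodic function because $G$ has no zeros. This is a contradiction.

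(b) Fix $v\in R^n$. On each interval $[2^i,2^i+1)$, let $\tau^*$ be $0$ or $v$ according to an independent fair coin, and let it vanish elsewhere. For each outcome of the $i$-th coin, consider the $C^1$ norm of $q-q^*$ on that interval, and let $D_i$ be the larger of the two values. It is determined before the coin is tossed and is attained with conditional probability at least $1/2$. By (7) and the conditional Borel–Cantelli lemma, $D_i\to0$ a.s.

Since $\xi(2^i)\to0$, the two continuations, shifted to $[0,1]$, converge in $C^1$ to $q^\circ$ and $q^\circ+y_v$. Here $y_v$ is the step response, with $\dot y_v=tHABv+O(t^2)$. Subtract the momentum balances $\frac d{dt}(M\dot q)=C^T\dot q-g+\tau+\tau^*$ of the two continuations, integrate over $[0,t]$, and let $i\to\infty$. The bounded gain gives
$$M(q^\circ+y_v(t))\,\dot y_v(t)=tv+O(t^2).$$
Dividing by $t$ and letting $t\to0$ yields $M(q^\circ)HABv=v$. ∎

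*Remark 3:* The linear parts of the closed loops in Theorems 1–3 of [18] have $HAB=0$. Part (b) shows that a transmission error is unavoidable for them under bounded gain, even with known parameters. Part (a) shows that raising the order of a deterministic design cannot remove the effect of parameter uncertainty.

## 5 Conclusion

We have shown that an uncertain serial revolute manipulator, with exact position and velocity measurement, can asymptotically reproduce a prescribed stable linear response of relative degree at least two. The reference torque need only be bounded and be exogenous or react with a positive delay. With independent inertia and gravity parameters and a nonvertical joint axis, the best exponent of almost sure convergence under bounded torque and velocity is $1/4$ for scalar targets. It is $2/11$ over general targets for two or more joints. The optimal logarithmic factors and the effect of measurement noise remain open.
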